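# Time Complexity of Safe Guaranteed Exploration for Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns an unknown safety constraint must drive to every measurement, and existing guarantees for non-linear systems do not say how long this has to take. We study nonholonomic systems on $\mathbb R^d$ whose derived flag has constant length $s$, under an unknown $\nu$-Hölder constraint on the configuration. Let $\alpha=s$ for bounded velocities and $\alpha=s+\frac12$ for bounded accelerations. We give an algorithm that starts in a safe ball and, with high probability, stays safe and maps the connected $\epsilon$-safe region in time $\tilde O(\epsilon^{-\kappa})$, where

$$\kappa=\max\Big\{\frac{d-1+\alpha}{\nu},\ \frac{d-2}{\nu}+\frac\alpha2\Big\}.\tag{1}$$

It uses $\tilde O(\epsilon^{-2-d/\nu})$ noisy measurements. Up to logarithms, this number is minimax optimal for every $\nu$. Up to logarithms, the time is minimax optimal for every such system when $\nu\le2+2/\alpha$. It is optimal for every $\nu$ for velocity-controlled Goursat systems, such as a unicycle with any number of trailers. For the squared exponential kernel, safely getting within $\sqrt\epsilon$ of a goal takes minimax time $\epsilon^{-\alpha/2+o(1)}$ for every system in our class.

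## I. Introduction

*Motivation:* Safety restricts both where a robot may measure and how fast it can get there. A vehicle that cannot move sideways needs room to maneuver, and during learning it may only use room that it has already certified. The duration of safe exploration therefore depends jointly on the dynamics and on the regularity of the constraint. We ask what this dependence is for the best possible algorithm.

*Related work:* Safe exploration with Gaussian processes was developed for bandits [2] and finite decision processes [3]. Prajapat et al. [1] extended it to continuous-time non-linear systems. Their time bound is $n^\star(T+T_c)$, where $n^\star$ bounds the number of samples, $T$ is the planning horizon, and $T_c$ is the time needed to cross the terminal set. The growth of $T+T_c$ that is needed to cover the safe region as $\epsilon\to0$ is not quantified there. For Matérn kernels, their bound on $n^\star$ requires $\nu>d/2$. Later work treats unknown dynamics and derives a lower bound on samples [4], using [5]. Travel cost among unknown obstacles has been studied with geometric sensors [6], [7].

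With a known map, the cost of nonholonomic motion near obstacles is classically estimated through the degree of nonholonomy [8]–[10]. Those estimates are sharp for sub-Riemannian tubes. Measurements of a Hölder function certify Euclidean neighbourhoods, which are much larger, and a different invariant is needed for them.

*Contributions:* We consider the systems of the abstract, with a constraint that may depend on the whole configuration.

1. One algorithm attains time $\tilde O(\epsilon^{-\kappa})$ and $\tilde O(\epsilon^{-2-d/\nu})$ samples simultaneously, for every $\nu>0$ (Theorems 1 and 2). The guarantee extends to any non-linear system with a quantitative form of local controllability.
2. The time bound is optimal up to logarithms for all these systems if $\nu\le2+2/\alpha$. It is optimal for all $\nu$ for velocity-controlled Goursat systems. The sample bound is optimal up to logarithms for all $\nu$ (Theorem 3).
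3. For the squared exponential kernel, the goal-directed exponent is exactly $\alpha/2$ (Corollary 1).

The two terms of (1) come from different environments. The first is a maze that fills the domain. The second is a maze inside a sheet of thickness $\sqrt\epsilon$, which for $\nu>2$ is far thinner than the statistical resolution $\epsilon^{1/\nu}$. The main difficulty is to find enough room to maneuver below that resolution. Our algorithm plans with the *roomiest* model that fits the data, and we show that a smooth constraint cannot have many cramped places.

Several tools are borrowed. Iterated commutators and coordinates of the second kind are standard in geometric control [17]. The polynomial approximation arguments follow Yomdin [13]. Lemma 3 is an eluder-type bound [15], proved with the determinant argument for barycentric spanners [14]. The sample lower bound is the usual hidden-bump argument [5].

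*Notation:* $B(x,r)$ is a closed Euclidean ball, and $tB$ is the concentric ball with $t$ times the radius. We write $\|f\|_W=\sup_W|f|$ and $a_+=\max\{a,0\}$. Constants $c,C,K>0$ may change between occurrences. They may depend on the system, the domain, the function class and the noise level, but not on $q$, $\epsilon$ or the failure probability $p$. Throughout, $\epsilon$ is sufficiently small.

## II. Problem Statement

Let $X_1,\dots,X_m$ be smooth, pointwise linearly independent vector fields on $\mathbb R^d$. The configuration evolves as

$$\dot x=\sum_{i=1}^m v_iX_i(x),\qquad x(0)=x_s.\tag{2}$$

Under *velocity control* the input is $v$, with $\|v\|\le1$. Under *acceleration control* the input is $a=\dot v$, with $\|a\|\le1$ and $v(0)=0$. Inputs are piecewise continuous.

A trajectory is *safe* if $q(x(t))\ge0$ for all $t$, where $q:\mathbb R^d\to\mathbb R$ is unknown. A measurement returns $q(x(t))$ plus conditionally $\varsigma$-sub-Gaussian noise, with $\varsigma>0$. Measurements are instantaneous and may be repeated, so we count time and samples separately.

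The region to be mapped is a compact cube $\mathcal X\ni x_s$. It is not a state constraint, and physical walls are part of $q$. Our algorithm leaves $\mathcal X$ by at most $C\epsilon^{1/\nu}$.

**Assumption 1 (Regularity).** $q\in\mathcal C^\nu(B_q)$ for known $\nu,B_q>0$. With $\ell=\lceil\nu\rceil-1$, this means that all derivatives of order at most $\ell$ are bounded by $B_q$, and those of order $\ell$ are $(\nu-\ell)$-Hölder with constant $B_q$.

This includes bounded Lipschitz constraints ($\nu=1$). It includes norm balls of the reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel for non-integer $\nu$, and of the squared exponential kernel for every $\nu$.

**Assumption 2 (Safe start).** $q\ge\epsilon$ on $B(x_s,r_0)$ for a fixed $r_0>0$.

Let $\Omega^\epsilon$ be the path component of $x_s$ in $\{x\in\mathcal X:q(x)\ge\epsilon\}$, and let $\Omega^+$ be its path component in $\{q>0\}$. The set $\Omega^\epsilon$ contains every configuration that is reachable in $\mathcal X$ with margin $\epsilon$, whatever the horizon. We use horizon-free versions of the two tasks in [1].

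> **Objective 1 (Maximum safe domain exploration).** Remain safe, stop, and return a set $\hat S$ with $\Omega^\epsilon\subseteq\hat S\subseteq\Omega^+$.

> **Objective 2 (Goal-directed safe exploration).** Given $x_g$, remain safe and stop. If $x_g\in\Omega^\epsilon$, stop within distance $\sqrt\epsilon$ of $x_g$.

The *minimax time* $T_i(\epsilon)$ is the infimum of all $t$ for which some algorithm achieves Objective $i$ by time $t$ with probability at least $1-p$, for all admissible $q$, $x_s$ and $x_g$.

*Solution approach:* Section III relates speed to available room. Section IV finds that room from data. Section V treats Objective 2, and Section VI gives the lower bounds.

## III. Background on Derived Flags

Set $\mathcal V_0=\{X_1,\dots,X_m\}$ and $\mathcal V_{k+1}=\mathcal V_k\cup\{[Y,Z]:Y,Z\in\mathcal V_k\}$. The spaces $D_k(x)=\operatorname{span}\{Y(x):Y\in\mathcal V_k\}$ form the *derived flag*. Its length counts the nesting depth of brackets, whereas the degree of nonholonomy counts their factors.

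**Assumption 3 (Derived length).** For some $s\ge1$, we have $D_s(x)=\mathbb R^d$ on $\mathcal X$, and $D_{s-1}(x)\ne\mathbb R^d$ on a non-empty open subset of $\mathcal X$.

We put $\alpha=s$ under velocity control and $\alpha=s+\frac12$ under acceleration control. The system is *Goursat* if $\dim D_k(x)=k+2$ for all $x$ and all $k\le d-2$. In that case $s=d-2$.

**Definition 1.** Consider any control system that has a designated rest state at each configuration. It is *$\alpha$-maneuverable* on a compact set $\mathcal K$ if the following holds for all small $w>0$. For $x\in\mathcal K$ and $\|y-x\|\le cw$, it can be steered from rest at $x$ to rest at $y$ inside $B(x,w)$ in time $Cw^{1-\alpha}$.

By concatenating such moves, the system can *track* a path of length $l$ in $\mathcal K$ with tolerance $w$ in time

$$C(l+w)w^{-\alpha}.\tag{3}$$

**Lemma 1.** Under Assumption 3, system (2) is $\alpha$-maneuverable on a compact neighbourhood of $\mathcal X$.

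**Lemma 2.** Under Assumption 3, there are a ball $U\subset\mathcal X$ and a unit vector $e$ with the following property. Suppose that during some time interval a trajectory stays in $U$ and within distance $w$ of a line $z+\mathbb Re$ with $z\in U$. If $\langle e,x\rangle$ changes by $\pm\Delta$ over the interval, then the interval has length at least $c(\Delta-Cw)w^{-\alpha}$.

Both lemmas are proved in the Appendix.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ on $\mathbb R^d$, and let $M=\dim\mathcal P$. We use two known facts, whose constants depend only on $d$ and $\ell$.

- **(P1)** $\|P\|_{2B}\le C_1\|P\|_{\frac12B}$ for every $P\in\mathcal P$ and every ball $B$. This follows from scaling and equivalence of norms.
- **(P2)** Let $P\in\mathcal P$, and let $Q$ be a ball or cube of diameter $R$. Then $\{x\in Q:P(x)\ge t\}$ has at most $C$ components. Any two points of a component are joined inside it by a path of length at most $CR$ [13, Ch. 4].

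## IV. Safe Exploration: Theoretical Analysis

In this section, Assumptions 1 and 2 hold and the system is $\alpha$-maneuverable near $\mathcal X$ with $\alpha\ge0$. Fix

$$\zeta=\frac{\epsilon}{100},\qquad \delta=\frac{\zeta}{8MC_1+1},\qquad h=c\,\epsilon^{1/\nu}.$$

For $z\in\mathcal X$, let $P_z^\star\in\mathcal P$ be the Taylor polynomial of $q$ at $z$. We choose $c$ so that $|q-P_z^\star|\le\delta$ on the *window* $W=B(z,5h)$.

The $j$-th *query* averages $\lceil2\varsigma^2\delta^{-2}\log(4j^2/p)\rceil$ measurements at one point. Its error exceeds $\delta$ with probability at most $p/(2j^2)$. With probability at least $1-p$, all queries therefore have error at most $\delta$. We argue on this event.

### A. Sample complexity in one window

Fix a window, and let $\bar y_i$ be the results of the queries made for it at points $x_i\in W$. Define

$$\mathcal F=\{P\in\mathcal P:\ \|P\|_W\le B_q+1,\ \ |P(x_i)-\bar y_i|\le2\delta\ \ \forall i\}.$$

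This set is compact and contains $P_z^\star$. A point $x\in W$ is *informative* if $|P(x)-P'(x)|\ge8M\delta$ for some $P,P'\in\mathcal F$. The informative points form a closed set.

A ball $B$ with $2B\subseteq W$ is *settled* if $\frac12B$ contains no informative point. Applying (P1) to $P-P_z^\star$ gives

$$B\text{ settled}\quad\Longrightarrow\quad\|P-q\|_{2B}\le\zeta\ \text{ for all }P\in\mathcal F.\tag{4}$$

**Lemma 3.** If every query is made at a point that is informative at that moment, then at most $C\log(1/\epsilon)$ queries are made for the window.

*Proof.* Let $\theta=4\delta/(2B_q+2)\le1$, and let $\mathrm{ev}_x$ denote evaluation at $x$. Put

$$E_k=\{\theta\,\mathrm{ev}_x:x\in W\}\cup\{\mathrm{ev}_{x_1},\dots,\mathrm{ev}_{x_k}\}\subset\mathcal P^*.$$

Let $V_k$ be the largest absolute determinant of $M$ elements of $E_k$, in a fixed basis. Then $0<V_0\le V_k\le\theta^{-M}V_0$.

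Since $x_k$ is informative, a difference $f$ of two members of $\mathcal F$ satisfies $|f(x_k)|\ge8M\delta$ and $|g(f)|\le4\delta$ for all $g\in E_{k-1}$. Expand $\mathrm{ev}_{x_k}=\sum_i\beta_ig_i$ in a basis that attains $V_{k-1}$. Applying this identity to $f$ shows that $|\beta_i|\ge2$ for some $i$. Replacing $g_i$ by $\mathrm{ev}_{x_k}$ gives $V_k\ge2V_{k-1}$. Hence $k\le M\log_2(1/\theta)$. ∎

### B. Finding room to maneuver

For $P\in\mathcal P$, put $\Lambda=\zeta/h^2+\max_W\|\nabla^2P\|$. Define the *room* of $P$ as

$$w(P)=\min\Big\{h,\ \min_{x\in W}\Big(\frac{\|\nabla P(x)\|^2}{\Lambda^2}+\frac{2\zeta}{\Lambda}\Big)^{1/2}\Big\}.\tag{5}$$

It is positive and continuous in $P$. Let $\Pi$ be the projection onto $B(0,w(P))$. We attach to each $x\in B(z,2h)$ the ball

$$B_P(x)=B\big(x+\Pi(\nabla P(x)/\Lambda),\ w(P)\big).$$

**Lemma 4.** We have $x\in B_P(x)$, $2B_P(x)\subseteq W$, and $P\ge P(x)-\zeta$ on $B_P(x)$. The center of $B_P(x)$ is a 2-Lipschitz function of $x$.

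*Proof.* The center is within $w(P)\le h$ of $x$, which gives the first two claims. Both $\nabla P/\Lambda$ and $\Pi$ are 1-Lipschitz, which gives the last.

Write $g=\nabla P(x)/\Lambda$ and $w=w(P)$. For $y\in B_P(x)$, Taylor's theorem gives

$$P(y)\ge P(x)+\tfrac\Lambda2\big(\|g\|^2-\|y-x-g\|^2\big).$$

If $\|g\|\ge w$, then $\|y-x-g\|\le w+(\|g\|-w)=\|g\|$. Otherwise, $\|y-x-g\|^2\le w^2\le\|g\|^2+2\zeta/\Lambda$. In both cases $P(y)\ge P(x)-\zeta$. ∎

A path in a superlevel set of $P$ can thus be shifted into a corridor of radius $w(P)$. The room may be of order $\sqrt\epsilon$, which is much less than $h$ when $\nu>2$. The next lemma, proved in Appendix C, shows that this is rare.

**Lemma 5.** Let $\mathcal Z\subset\mathcal X$ have at most $C$ points in every ball of radius $h$. Then

$$\sum_{z\in\mathcal Z}w(P_z^\star)^{-\alpha}\le C\log(1/\epsilon)\big(h^{-d-\alpha}+h^{1-d}\epsilon^{-\alpha/2}\big),$$

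where each room is computed in the window of $z$.

### C. Surveying a window safely

A *node* is a pair $u=(z,B_0)$ such that

$$z\in\mathcal X\cap B_0,\qquad B_0=B(b,r),\qquad 0<r\le h,\qquad q\ge0.8\epsilon\ \text{ on }B_0.\tag{6}$$

The robot begins the survey of $u$ at rest at $b$, with an empty data set. Note that $B_0\subseteq B(z,2h)$ and $2B_0\subseteq W$.

Suppose that $B_0$ is settled and $P\in\mathcal F$. Let $S(P)$ be the component of $b$ in $\{x\in B(z,2h):P(x)\ge\epsilon/2\}$. By (4) and (6), it contains $B_0$.

For $x\in S(P)$, the *route* to $x$ is a continuous family of balls from $B_0$ to $B_P(x)$. It has two parts.

- Since $B_P(b)$ contains the center of $B_0$, these two balls contain a common ball of radius $\rho=\frac12\min\{r,w(P)\}$. Interpolate center and radius linearly from $B_0$ to this ball, and then to $B_P(b)$.
- By (P2), choose a path $\gamma$ from $b$ to $x$ in $S(P)$ of length at most $Ch$. Continue with the balls $B_P(\gamma(t))$.

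Every ball of a route has radius at least $\rho$, and it lies in $B_0$ or in some $B_P(x')$ with $x'\in S(P)$. Hence its double lies in $W$, and $P\ge\epsilon/2-\zeta$ on it. The centers form a path of length at most $Ch$. The robot *follows* a route by tracking this path with tolerance $\rho/2$.

**Algorithm 1: Survey$(u)$.** Repeat the following steps.

1. If $B_0$ is not settled, track the segment from $b$ to an informative point of $\frac12B_0$ with tolerance $r/2$. Query it, return to $b$, and restart.
2. Choose $P\in\mathcal F$ with the largest room $w(P)$.
3. If $B_P(x)$ is settled for all $x\in S(P)$, stop and record $P_u=P$ and $S_u=S(P)$.
4. Otherwise, pick $x\in S(P)$ such that $B_P(x)$ is unsettled. Follow the route to $x$ as far as its first unsettled ball $B$. Track the segment from its center to an informative point of $\frac12B$ with tolerance $\rho/2$. Query it and return to $b$ along the same path.

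**Lemma 6.** The survey is safe and makes at most $C\log(1/\epsilon)$ trips. Each trip, and each route for $P_u$, takes time at most $Ch\min\{r,w(P_z^\star)\}^{-\alpha}$. At termination:

- **(a)** $z\in S_u$, and $|P_u-q|\le\zeta$ on $B_{P_u}(x)$ for every $x\in S_u$. In particular, all routes for $P_u$ are safe.
- **(b)** Every path that starts at $z$ and stays in $B(z,2h)\cap\{q\ge0.6\epsilon\}$ lies in $S_u$.

*Proof.* Step 1 stays in $B_0$. In Step 4, a first unsettled ball exists because the informative set is closed, and it is not the initial ball. All earlier balls are settled. By continuity, the first unsettled ball lies in the double of an earlier one. Thus (4) gives $q\ge\epsilon/2-2\zeta>0$ on every ball that is used, and the tolerances keep the robot inside these balls.

Lemma 3 bounds the number of trips. Since $P_z^\star\in\mathcal F$, Step 2 ensures $w(P)\ge w(P_z^\star)$. The time bound follows from (3).

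Claim (a) follows from $z\in B_0\subseteq S_u$, Step 3 and (4). For (b), consider the times at which the path lies in $S_u$. They form a non-empty closed set. At any such time, $P_u\ge0.6\epsilon-\zeta>\epsilon/2$ by (a), so the set is also open. ∎

### D. Guaranteeing full safe exploration

A point is *covered* if it lies in $S_u\cap B(z_u,h)$ for a node $u$ that has already been surveyed.

**Algorithm 2: Explore$(u)$.** Run Survey$(u)$. Then, while there is an uncovered $z'\in S_u\cap\mathcal X$ with $P_u(z')\ge0.9\epsilon$:

1. Follow the route to $z'$.
2. Call Explore$(u')$ for the child $u'=(z',B_{P_u}(z'))$.
3. Return along the route.

The first call uses the node $(x_s,B(x_s,h))$. The output is $\hat S=\bigcup_uS_u$.

**Theorem 1 (Time and sample complexity).** Let Assumptions 1 and 2 hold and let $d\ge2$. Suppose the system is $\alpha$-maneuverable on a compact neighbourhood of $\mathcal X$ with $\alpha\ge0$, as it is under Assumption 3. With probability at least $1-p$, Algorithm 2 achieves Objective 1 in time at most

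$$C\epsilon^{-\kappa}\log^2(1/\epsilon),$$

using at most $C\epsilon^{-2-d/\nu}\log(1/\epsilon)\log(1/(\epsilon p))$ measurements.

*Proof.* *Safety.* The root satisfies (6) by Assumption 2. For a child, Lemmas 4 and 6(a) give $q\ge0.9\epsilon-2\zeta$ on $B_{P_u}(z')$, so it also satisfies (6). By induction and Lemma 6, every motion is safe.

*Number of nodes.* Divide $\mathcal X$ into equal cubes of diameter between $h/2$ and $h$. For such a cube $Q$, let $P_Q$ be the Taylor polynomial of $q$ at its center. By (6), every node point in $Q$ belongs to $\{x\in Q:P_Q(x)\ge0.7\epsilon\}$.

Suppose that two node points lie in one component of this set, and let $u$ be the earlier node. They are joined by a path in $B(z_u,h)\cap\{q\ge0.6\epsilon\}$. By Lemma 6(b), the later point was already covered when it was chosen, which is impossible.

By (P2), each cube therefore contains at most $C$ nodes. There are at most $Ch^{-d}$ nodes in total, so the algorithm terminates. The children of $u$ lie in $B(z_u,2h)$, so $u$ has at most $C$ children.

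*Completeness.* Let $\gamma$ be a path from $x_s$ in $\mathcal X\cap\{q\ge\epsilon\}$. The times $t$ at which $\gamma(t)$ is covered at termination form a non-empty closed set. If $\gamma(t)\in S_u\cap B(z_u,h)$, then $P_u(\gamma(t))\ge0.99\epsilon$. Near time $t$, the path stays in $B(z_u,2h)\cap\{P_u\ge0.9\epsilon\}$, and hence in $S_u$. These points are covered, because the loop of $u$ has ended. The set of times is thus also open, and $\Omega^\epsilon\subseteq\hat S$.

Conversely, $q\ge0.49\epsilon$ on each $S_u$. Each $S_u$ is path connected and meets the sets of its children. Hence $\hat S\subseteq\Omega^+$.

*Cost.* Write $w_u=w(P^\star_{z_u})$. The initial ball of a child of $u$ has radius $w(P_u)\ge w_u$. By Lemma 6 and the bound on the number of children, the total time is at most $Ch\log(1/\epsilon)\sum_uw_u^{-\alpha}$. By Lemma 5, this is at most

$$C\log^2(1/\epsilon)\big(h^{1-d-\alpha}+h^{2-d}\epsilon^{-\alpha/2}\big)\le C\epsilon^{-\kappa}\log^2(1/\epsilon).$$

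There are at most $Ch^{-d}\log(1/\epsilon)$ queries, each with at most $C\epsilon^{-2}\log(1/(\epsilon p))$ measurements. ∎

Thus the robot pays for the room that the true constraint offers in each window, although it never knows that room in advance.

## V. Goal-Directed Safe Exploration

**Theorem 2.** Under the conditions of Theorem 1, Objective 2 is achieved with the same bounds and the same probability.

*Proof.* Run Algorithm 2. If $x_g\notin\hat S$, then $x_g\notin\Omega^\epsilon$ and the robot stops.

Otherwise, choose $u$ with $x_g\in S_u$. Follow the routes from the root to $u$, and then the route to $x_g$. This obeys the time bound of Theorem 1. The robot is now at the center of the safe ball $B_{P_u}(x_g)$, which contains $x_g$.

If its distance to $x_g$ exceeds $\sqrt\epsilon$, it tracks the segment towards $x_g$ with tolerance $\sqrt\epsilon$, up to the point at distance $\sqrt\epsilon$ from $x_g$. This motion stays in the ball. It takes time at most $Ch\epsilon^{-\alpha/2}\le C\epsilon^{-\kappa}$. ∎

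## VI. Lower Bounds

**Theorem 3.** Consider system (2) under Assumptions 1–3. Let $p\le1/4$, and let $r_0$ be smaller than a constant that depends on the system and on $\mathcal X$. For $i=1,2$:

- **(a)** $T_i(\epsilon)\ge c\,\epsilon^{-(d-1+\alpha)/\nu}$.
- **(b)** $T_i(\epsilon)\ge c\,\epsilon^{-\alpha/2}$.
- **(c)** For a velocity-controlled Goursat system, $T_i(\epsilon)\ge c\,\epsilon^{-(d-2)/\nu-\alpha/2}$.

These bounds hold even without noise. Under Gaussian noise of variance $\varsigma^2$, Objective 1 also requires $c\,\epsilon^{-2-d/\nu}$ measurements in the worst case.

*Proof.* *Reduction.* In each case we construct $q\in\mathcal C^\nu(B_q/2)$ satisfying Assumption 2, together with a goal $x_g\in\Omega^\epsilon$ such that $q(x_g)\le C\epsilon$. We show that every safe trajectory needs time $t_0$ to reach a ball $G$ of fixed radius around $x_g$, disjoint from $B(x_s,r_0)$. This gives $T_2\ge t_0$.

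For Objective 1, subtract from $q$ a smooth bump of height $C'\epsilon$ supported in $G$. This gives an admissible $q'$ with $q'(x_g)<0$. Suppose an algorithm succeeds by a time $t<t_0$. Under $q$, with probability at least $3/4$, it returns a set containing $x_g$ without entering $G$. This event has the same probability under $q'$, where it is a failure. Hence $T_1\ge t_0$.

Take $U$ and $e$ from Lemma 2. Use orthonormal coordinates $\xi$ with origin at the center of $U$ and last axis $e$. We call $\xi_d$ the height. Fix $L$ with $[-4L,4L]^d\subset U$, and put $x_s=(0,\dots,0,-2L)$. For small $r_0$, the initial ball lies in this box below height $-L$. The goal will have height $3L$, and $G$ will lie in the box above height $2L$.

*(a) A maze that fills space.* Let $\bar h=K\epsilon^{1/\nu}$. Over each point of the grid $10\bar h\mathbb Z^{d-1}\cap[0,L]^{d-1}$, place a vertical segment from height $0$ to height $L$. Order the grid from the origin so that consecutive points are neighbours. Drop the last point if their number is even. Join consecutive segments alternately at the top and at the bottom. Extend the first segment down to $x_s$ and the last one up to $x_g$. Call the resulting path $\Gamma$.

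Let $A$ be the $\bar h$-neighbourhood of $\Gamma\cup B(x_s,r_0)$. Let $\psi$ be a standard mollifier scaled to radius $\bar h$, and set

$$q_\Gamma=\epsilon\,(2\,\psi*\mathbf 1_A-1).$$

This function equals $\epsilon$ on $\Gamma\cup B(x_s,r_0)$, and it equals $-\epsilon$ at distance at least $2\bar h$ from that set. Its derivatives of order $k$ are at most $C_k\epsilon\bar h^{-k}$. Hence $q_\Gamma\in\mathcal C^\nu(B_q/4)$ for large $K$.

Between heights $L/3$ and $2L/3$, the safe set lies in disjoint tubes of radius $2\bar h$. Removing any one tube separates $x_s$ from $G$ in the safe set. A safe trajectory to $G$ must therefore cross all of them, and there are at least $c\bar h^{1-d}$. By Lemma 2, $t_0\ge c\bar h^{1-d-\alpha}$.

*(b) One thin tube.* Fix $\lambda>0$, put $x_g=(0,\dots,0,3L)$, and let

$$q=\Big(K\epsilon-c\,\xi_d\sum_{j<d}\xi_j^2\Big)\exp\Big(-\frac{\|\xi\|^2}{2\lambda^2}\Big).\tag{7}$$

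For large $K$, we have $q\ge\epsilon$ on the initial ball and on the segment $[x_s,x_g]$. For small $c$ and $\epsilon$, we have $q\in\mathcal C^\nu(B_q/2)$. Between heights $L/3$ and $2L/3$, safe points lie within $C\sqrt\epsilon$ of the vertical axis. Lemma 2 gives $t_0\ge c\epsilon^{-\alpha/2}$.

*(c) A maze in a thin sheet.* Near each point of an open dense set, a Goursat system has coordinates $(\tau,y_0,\dots,y_s)$, centered at that point, in which $D_0$ is spanned by

$$\partial_{y_s}\qquad\text{and}\qquad\partial_\tau+\sum_{k<s}y_{k+1}\partial_{y_k}$$

[12, Thm. 1.2]. Choose such a chart inside $\mathcal X$, and let

$$\varphi=\sum_{k=0}^s\frac{(-\tau)^ky_k}{k!}.$$

The second field annihilates $\varphi$, and $\partial_{y_s}\varphi=(-\tau)^s/s!$. Under velocity control, therefore, $|\dot\varphi|\le C|\tau|^s$.

Now use the coordinates $\xi=(\tau,y_1,\dots,y_s,\varphi)$, with a box inside this chart. Repeat the construction of (a) with a $(d-2)$-dimensional grid, so that $\Gamma\subset\{\tau=0\}$. Let $\chi\ge0$ be a fixed smooth function with compact support in the chart. Choose it equal to one on the part of the box with heights in $[0,L]$, and equal to zero below height $-L$. Set

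$$q=q_\Gamma-c\,\chi\tau^2,$$

extended by $-\epsilon$ outside the chart.

For small $c$ and large $K$, this function lies in $\mathcal C^\nu(B_q/2)$. It equals $\epsilon$ on $\Gamma$ and on the initial ball. In each tube, safety forces $|\tau|\le C\sqrt\epsilon$, so a crossing takes time at least $c\epsilon^{-s/2}$. There are at least $c\bar h^{2-d}$ tubes, which proves (c).

*Samples.* Let $q_0\equiv\epsilon$. Choose at least $c\bar h^{-d}$ disjoint balls of radius $\bar h$ in $\mathcal X\setminus B(x_s,r_0)$. Obtain $q_j$ by subtracting a bump of height $2\epsilon$ in the $j$-th ball. These functions are admissible for large $K$.

Suppose that $n$ measurements suffice, and terminate the algorithm if it requests more. The event that it returns a set containing the $j$-th center has probability at least $3/4$ under $q_0$ and at most $1/4$ under $q_j$. Let $n_j$ count the measurements in the $j$-th ball. Pinsker's inequality and the chain rule for relative entropy give

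$$\tfrac12\le2\epsilon^2\varsigma^{-2}\,\mathbb E_{q_0}[n_j].$$

Summing over $j$ gives $n\ge c\,\epsilon^{-2-d/\nu}$. ∎

The first term of (1) dominates exactly when $\nu\le2+2/\alpha$. Thus $T_1$ and $T_2$ are $\tilde\Theta(\epsilon^{-\kappa})$ for all systems under Assumption 3 in that range. The same holds for all $\nu$ in case (c).

**Corollary 1 (Squared exponential kernel).** In the setting of Theorem 3, replace Assumption 1 by a bound on the RKHS norm of $q$ for the kernel $\exp(-\|x-y\|^2/(2\lambda^2))$. Then $T_2(\epsilon)=\epsilon^{-\alpha/2+o(1)}$.

*Proof.* Theorem 2 applies for every $\nu$, and $\kappa\to\alpha/2$ as $\nu\to\infty$. The RKHS contains the product of any polynomial with $\exp(-\|\xi\|^2/(2\lambda^2))$ [16]. For small $c$ and $\epsilon$, the function (7) therefore satisfies the norm bound, and the proof of (b) applies. ∎

**Remark 1 (Price of safety).** Without the safety requirement, time $C\epsilon^{-(d-1)/\nu}$ suffices under Assumption 3. Finitely many flow boxes of $X_1$ provide $Ch^{1-d}$ flow segments that are $ch$-dense near $\mathcal X$. Each can be reached and traversed in bounded time. Queries along them determine every $P_z^\star$ on its window up to $C\delta$. Safety therefore raises the time exponent by at least $\alpha/\nu$, while the sample exponent is unchanged.

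## VII. Examples

*Unicycle.* For a constraint on position and heading, $d=3$ and $s=1$. Under velocity control, the exact exponent is $3/\nu$ for $\nu\le4$ and $1/\nu+1/2$ for $\nu\ge4$. With acceleration inputs, as in the unicycle model of [1], it is $7/(2\nu)$ for $\nu\le10/3$.

*Unicycle with $n$ trailers.* This is a Goursat system with $d=n+3$, including at its singular configurations [12]. Under velocity control, the exact exponent for every $\nu$ is

$$\kappa=\max\Big\{\frac{2n+3}{\nu},\ (n+1)\Big(\frac1\nu+\frac12\Big)\Big\}.$$

It is linear in $n$, although the degree of nonholonomy reaches the Fibonacci number $F_{n+3}$ [11]. For $n>2\nu$, it exceeds the sample exponent $2+d/\nu$. In the worst case, driving then dominates the mission even if the robot stops for a fixed time at every measurement.

## VIII. Conclusion

We determined the minimax time of safe exploration, up to logarithms, for all systems under Assumption 3 with Hölder smoothness $\nu\le2+2/\alpha$. For velocity-controlled Goursat systems we determined it at every smoothness. The same algorithm attains the optimal number of samples up to logarithms.

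For other systems with $\nu>2+2/\alpha$, our upper and lower exponents differ by at most $(d-2)/\nu$. The upper bounds cover Matérn RKHS balls with non-integer $\nu$, as well as constraints that depend on only part of the configuration. We do not claim optimality for these smaller classes. We have not bounded the computation needed for planning.

## Appendix

### A. Maneuvering in a small ball: proof of Lemma 1

Choose a compact neighbourhood $\mathcal K$ of $\mathcal X$ on which $D_s=\mathbb R^d$. After multiplying by a cutoff that equals one near $\mathcal K$, we may assume that the fields have compact support.

Let $N$ be a large integer and $t\in[-1,1]$. Here $O(N^{-k})$ denotes a map whose $C^r$ norm is at most $C_rN^{-k}$, for every $r$ and all $N\ge N_r$, uniformly in $t$. By the chain rule,

$$R=O(N^{-k}),\quad F=\mathrm{id}+O(N^{-1})\quad\Longrightarrow\quad R\circ F=R+O(N^{-k-1}).\tag{8}$$

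*Claim.* For each $Y\in\mathcal V_k$ there are diffeomorphisms $\Phi_Y^t$, jointly continuous in $t$ and $x$, with three properties:

1. $(\Phi_Y^t)^{\pm1}=\mathrm{id}\pm tY/N+O(N^{-2})$.
2. $\Phi_Y^t$ is a composition of at most $(4N)^k$ flows $e^{\tau X_i}$ with $|\tau|\le1/N$.
3. The path traced by these flows stays within $C/N$ of its starting point.

The inverse is executed by running the flows backwards, so it also has properties 2 and 3.

For $k=0$, take $\Phi_Y^t=e^{tY/N}$. For the induction step, let $Y,Z\in\mathcal V_k$. Write $F=\Phi_Y^t=\mathrm{id}+f$ and $G=\Phi_Z^1=\mathrm{id}+g$. Taylor's formula gives

$$G\circ F-F\circ G=Dg\,f-Df\,g+O(N^{-3})=tN^{-2}[Y,Z]+O(N^{-3}).$$

Compose on the right with $(F\circ G)^{-1}$ and use (8). The commutator $H=G\circ F\circ G^{-1}\circ F^{-1}$ then equals $\mathrm{id}+R$, where

$$R=tN^{-2}[Y,Z]+O(N^{-3}).$$

Its iterates satisfy $H^j-\mathrm{id}=\sum_{i<j}R\circ H^i$. As long as $\|H^i-\mathrm{id}\|_{C^r}\le1$, the $i$-th summand has $C^r$ norm at most $C_rN^{-2}$. Induction on $j$ gives $H^j=\mathrm{id}+O(N^{-1})$, uniformly for $j\le N$. Applying (8) to each summand yields

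$$H^N=\mathrm{id}+t[Y,Z]/N+O(N^{-2}).$$

The map $H^{-1}$ is the commutator with $F$ and $G$ exchanged, so the same argument applies to it. Hence $\Phi^t_{[Y,Z]}=H^N$ has properties 1 and 2. Each point of its path is reached by some $H^j$ followed by at most four paths from the previous level. This gives property 3 and proves the claim.

Now fix $x\in\mathcal K$. By compactness, there are $Y_1,\dots,Y_d\in\mathcal V_s$ such that the matrix $A=(Y_1(x),\dots,Y_d(x))$ satisfies $\|A^{-1}\|\le C$. For $t\in[-1,1]^d$,

$$\Psi(t)=\Phi_{Y_d}^{t_d}\circ\dots\circ\Phi_{Y_1}^{t_1}(x)=x+At/N+O(N^{-2}).$$

If $\|y-x\|\le c/N$, the continuous map $t\mapsto t-NA^{-1}(\Psi(t)-y)$ sends $[-1,1]^d$ into itself. Brouwer's theorem gives a $t$ with $\Psi(t)=y$.

Take $N=\lceil K/w\rceil$ with $K$ large. The path to $y$ then stays in $B(x,w)$ and consists of at most $Cw^{-s}$ flows with $|\tau|\le w$. Each flow takes time at most $w$ under velocity control. Under acceleration control, it takes time at most $2\sqrt w$ from rest to rest. In both cases the total is at most $Cw^{1-\alpha}$. ∎

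### B. A slow direction: proof of Lemma 2

*Adapted frame.* Ranks are lower semicontinuous. We can therefore choose an interior point $z_0$ of $\mathcal X$ near which $D_0,\dots,D_s$ have constant ranks and $n=\dim D_{s-1}<d$.

Choose a local frame $Z_1,\dots,Z_n$ of $D_{s-1}$ that begins with $X_1,\dots,X_m$ and is adapted to the flag. Complete it by constant unit fields $Z_{n+1},\dots,Z_d$, and put $e=Z_d$. Let $k_i$ be the smallest $k$ with $i\le\dim D_k$. Then $k_1\le\dots\le k_d=s$. By the Leibniz rule, the bracket of two sections of $D_k$ is a section of $D_{k+1}$.

For $z$ near $z_0$, define local coordinates by

$$F_z(\xi)=e^{\xi_1Z_1}\circ\dots\circ e^{\xi_dZ_d}(z),$$

and put $\varrho=\|(\xi_1,\dots,\xi_n)\|\le1$. All estimates below are uniform in $z$. Write $\partial F_z/\partial\xi_j=\sum_iA_{ij}Z_i$, so that $A(0)=I$. We claim that

$$|A_{ij}|\le C\varrho^{(k_i-k_j)_+}.\tag{9}$$

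For $j>n$, this only asserts boundedness. For $j\le n$, the column is obtained by pushing $Z_j$ forward through the flows $e^{\xi_lZ_l}$ with $l<j$. We have

$$(e^{\xi_lZ_l})_*Z_{j'}=\sum_{r<s}\frac{(-\xi_l)^r}{r!}\operatorname{ad}^r_{Z_l}Z_{j'}+O(|\xi_l|^s),$$

and the $r$-th term lies in $D_{\max\{k_l,k_{j'}\}+r}$. The $Z_i$-component is therefore at most $C\varrho^{(k_i-\max\{k_l,k_{j'}\})_+}$. Since $k_l\le k_j$,

$$(k_i-\max\{k_l,k_{j'}\})_++(k_{j'}-k_j)_+\ge(k_i-k_j)_+.$$

Each push-forward thus preserves the bounds (9) for column $j$. They hold initially for $Z_j$, which proves the claim.

*Slow coordinate.* Matrices satisfying bounds of the form (9) are closed under sums, products and multiplication by bounded functions. By the Cayley–Hamilton theorem, $A^{-1}$ also satisfies them near $\xi=0$.

Let $\varphi$ be the last component of $F_z^{-1}$. For $j\le m$, we obtain $|X_j\varphi|=|(A^{-1})_{dj}|\le C\varrho^s$. Moreover, $F_z(0,\dots,0,t)=z+te$, and $F_z^{-1}$ is uniformly Lipschitz. Let $U$ be a small ball around $z_0$. At points of $U$ within distance $w$ of $z+\mathbb Re$, we then have $\varrho\le Cw$ and

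$$|\varphi(x)-\langle e,x-z\rangle|\le Cw,\qquad|\dot\varphi|\le C\|v\|w^s.\tag{10}$$

This proves the lemma under velocity control.

*Acceleration control.* We may assume that $w$ is small, since otherwise $\Delta-Cw\le0$ for large $C$. Let $[t_0,t_1]$ be the time interval, and let $\pi$ be the orthogonal projection onto $e^\perp$. Since $e\notin D_0$ and the $X_i$ are independent, $\|\pi\dot x\|\ge c_0\|v\|$ on $U$.

Suppose that $V=\|v(t)\|\ge K\sqrt w$, and put $\tau=Kw/V\le V/K$. On $[t,\min\{t+\tau,t_1\}]$, the velocity $v$ changes by at most $V/K$, and $x$ moves by at most $CKw$. Hence

$$\|\dot x-\dot x(t)\|\le C(1/K+Kw)V\le c_0V/2$$

for a large fixed $K$ and small $w$. If $t+\tau\le t_1$, then $\pi x$ moves by at least $c_0Kw/2>2w$, which is impossible inside the tube. Therefore $x(t)$ lies within $CKw$ of $x(t_1)$.

It follows that $\|v\|\le K\sqrt w$ until the trajectory first comes within $CKw$ of $x(t_1)$. By (10), $\varphi$ changes by at least $\Delta-Cw$ during this period, at a rate of at most $Cw^{s+1/2}$. ∎

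### C. Cramped windows are rare: proof of Lemma 5

Write $w_z=w(P_z^\star)$, and let $W_z$ be the window of $z$. Note that $|\mathcal Z|\le Ch^{-d}$. If $\nu\le2$, then $\nabla^2P_z^\star=0$. In that case (5) gives $w_z=h$, and the lemma follows.

Let $\nu>2$, and put $\mu_z=\max_{W_z}\|\nabla^2P_z^\star\|\le C$. On $W_z$,

$$\|\nabla(q-P_z^\star)\|\le Ch^{\nu-1},\qquad\|\nabla^2(q-P_z^\star)\|\le Ch^{\nu-2}.\tag{11}$$

Fix a large $K\ge\zeta/h^\nu$. If $w_z=h$ or $\mu_z\le Kh^{\nu-2}$, then $w_z\ge ch$. Such points contribute at most $Ch^{-d-\alpha}$ to the sum.

Divide the remaining points into at most $C\log(1/\epsilon)$ classes $\mu\le\mu_z<2\mu$, with $Kh^{\nu-2}\le\mu\le C$. Within a class, $\Lambda\le3\mu$, and so

$$w_z\ge c\sqrt{\epsilon/\mu}.\tag{12}$$

We show that a class has at most $Ch^{1-d}\mu^{-1/(\nu-2)}$ points.

*Each window meets an exceptional set.* Since $w_z<h$, some point of $W_z$ has $\|\nabla P_z^\star\|<\Lambda h$. The Hessian bound and (11) then give $\|\nabla q\|\le C\mu h$ throughout $W_z$.

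Some entry $\partial_j\partial_iP_z^\star$ has maximum modulus at least $\mu/d$ on $W_z$. By equivalence of norms, its gradient is at most $C\mu/h$ there. Its modulus is thus at least $\mu/(2d)$ on a subset of $W_z$ of volume $ch^d$. For large $K$, (11) shows that this subset lies in

$$E_{ij}=\big\{x\in\mathcal X':\ |\partial_iq(x)|\le C\mu h,\ \ |\partial_j\partial_iq(x)|\ge\mu/(4d)\big\}.$$

Here $\mathcal X'$ is a fixed cube that contains all windows.

*The exceptional set is small.* Restrict $f=\partial_iq$ to a line in direction $j$. Cut the part of this line in $\mathcal X'$ into at most $C/H$ intervals of length at most $H=c\mu^{1/(\nu-2)}$. For small $c$, on each interval $f'$ is within $\mu/(16d)$ of a polynomial $R$ of degree at most $\ell-2$.

The points of $E_{ij}$ in this interval satisfy $|R|\ge\mu/(8d)$. That inequality defines at most $C$ subintervals. On each of them, $f'$ has constant sign and modulus at least $\mu/(16d)$. The condition $|f|\le C\mu h$ therefore holds on a set of length at most $Ch$. By Fubini's theorem, $\operatorname{vol}E_{ij}\le Ch/H$.

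*Summation.* The windows have bounded overlap, so the class has at most $Ch^{1-d}/H$ points, as claimed. By (12), it contributes at most

$$Ch^{1-d}\epsilon^{-\alpha/2}\mu^{\alpha/2-1/(\nu-2)}.$$

This expression is monotone in $\mu$. At $\mu=Kh^{\nu-2}$ it is at most $Ch^{-d-\alpha}$, and at $\mu=C$ it is at most $Ch^{1-d}\epsilon^{-\alpha/2}$. Summing over the classes proves the lemma. ∎
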